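Claude

*Autonomous unpublished manuscript*

Research Article

# Optimal Bandwidth Combination for Kernel Density Functionals: Sharp Conditions for Full Efficiency of Kernel ANOVA

Kernel ANOVA compares the locations and scales of several populations through kernel estimates of $\int f^2$ and $\int xf^2$. We determine how much information these estimates carry. Throughout, the unknown density $f$ has finite Fisher information for location and scale, and $\int x^2f^2<\infty$; it need not be symmetric or have a mean. We find the exact bound on the efficacy of linear combinations of the estimates, over all nonrandom kernels and bandwidths. For a fixed number of groups, a data-driven combination of Gaussian-kernel estimates attains the bound asymptotically. Information can be lost only when the characteristic function has real zeros, and the loss obeys two sharp thresholds. Among densities with tail probabilities $O(e^{-w(x)})$, $w$ nondecreasing, the worst-case location efficiency is one if $\int_1^\infty w(x)x^{-2}dx=\infty$ and zero otherwise. Among densities with tail probabilities $O(x^{-\nu})$, $\nu>1/2$, whose characteristic functions have zeros of order at most $r$, it is one if $\nu\ge2r$ and zero otherwise.

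## 1. Introduction

Consider $k$ independent samples from one location-scale family,
$$X_{ij}=\mu_i+\sigma_i\epsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,k,\tag{1}$$
where the errors are independent with an unknown density $f$. Ahmad [1] expressed scale and location through the functionals $U_1=\int f^2$ and $U_2=\int xf^2$, and Ahmad and Amezziane [2] developed the resulting estimators. From a sample $X_1,\dots,X_n$, the two functionals are estimated by
$$\big(\widehat U_1(h),\widehat U_2(h)\big)=\frac1{n(n-1)}\sum_{j\ne l}K_h(X_j-X_l)\Big(1,\frac{X_j+X_l}2\Big),\tag{2}$$
where $K_h=K(\cdot/h)/h$. Chen [3] observed that comparing these estimates between groups requires no knowledge of $f$. The resulting "kernel ANOVA" performed well in simulations with Cauchy errors. Chen [4] then selected $h$ to minimize the mean square error of (2), and suggested that this might improve the tests.

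Estimation of $U_1$ itself is well understood. Bickel and Ritov [5] found the optimal rates, Giné and Nickl [6] gave an adaptive bandwidth, and Chacón and Tenreiro [7] studied the exactly optimal one. However, these results do not say how powerful the tests can be. The smoothing bias cancels between identically distributed groups, so every kernel and bandwidth is a candidate. The question behind [4] is whether smoothing can make kernel ANOVA as powerful as the parametric test that knows $f$.

That benchmark can be reached by other methods. Following Stein [8], it was attained by Beran [9] and Stone [10] for location and by Park [11] for the two-sample location-scale model. Those methods estimate the score function and are free to use any influence function. The statistics (2) depend only linearly on the midpoint of each pair. To our knowledge, it has not been determined which influence functions they can produce.

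We determine this set, up to closure, for every density satisfying condition (A) below, and we construct tests that attain the resulting bound. They are fully efficient when $f$ is also infinitely divisible, log-concave, supported on a half-line, or a finite Normal mixture. Full efficiency can nevertheless fail, and we locate the boundary. It always holds under the tail bound $\exp(-x/\log x)$. Under the tail bound $\exp(-x/\log^2x)$, the location efficiency can be arbitrarily small for all kernels at once, even when $f$ is symmetric, unimodal, and analytic.

Several tools are borrowed. Feuerverger and McDunnough [12] obtained efficiency from a rich family of moment conditions. Carrasco and Florens [13, 14] developed the ridge regularization used here, and the principle that efficiency holds when the score lies in the closed span of the moments. Kotlyarova and Zinde-Walsh [15] combined kernel estimators across bandwidths. Zeros of a Fourier transform are a familiar obstacle to identification; see Evdokimov and White [16] on Kotlarski's lemma and Jaming and Kolountzakis [17] on triple correlations. Our contribution is the computation of the span for (2) and the sharp conditions for a loss of Fisher information.

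Section 2.1 gives the bound, Section 2.2 the tests, and Section 2.3 the thresholds. Section 3 works through examples. The proofs are in the appendices.

## 2. Main Results

We assume throughout that

**(A)** $f$ is absolutely continuous, $\int(1+x^2)(f'/f)^2f<\infty$, and $\int x^2f^2<\infty$.

The last condition also appears in [4]. Under (A), $f'$ and $(xf)'$ are integrable, so
$$(1+|x|)f\in L^2(\mathbb R)\cap L^\infty(\mathbb R).\tag{3}$$

Let $X,Y$ be independent with density $f$. Let $L_0^2$ be the space of real functions $a$ with $Ea(X)=0$ and $Ea(X)^2<\infty$, with inner product $\langle a,b\rangle=Ea(X)b(X)$. The location and scale scores are $\ell_1=-f'/f$ and $\ell_2=-1-xf'/f$, and $I_{rs}=\langle\ell_r,\ell_s\rangle$ is the Fisher information matrix. Write
$$\mathcal Fu(t)=\int e^{\mathrm itx}u(x)\,dx,\qquad\varphi=\mathcal Ff,\qquad\Omega=\{t\in\mathbb R:\varphi(t)\ne0\}.$$
From now on $K$ is the standard Normal density.

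### 2.1. Optimal Efficacy over All Kernels

A *pair statistic* is a U-statistic $\widehat U_q$ with kernel
$$q(x,y)=L(x-y)+\frac{x+y}2M(x-y),\tag{4}$$
where $L$ and $M$ are even measurable functions and $Eq(X,Y)^2<\infty$. This class contains every finite-variance linear combination of estimates of the form (2), with arbitrary even kernels and bandwidths.

Put $q_1(x)=Eq(x,Y)-Eq(X,Y)$. By Hoeffding's decomposition [18], $n\operatorname{Var}\widehat U_q$ decreases to $4\|q_1\|^2$. A perturbation of $f$ with score $a\in L_0^2$ shifts the statistic at rate $2\langle q_1,a\rangle$. Its efficacy, which determines the local power of a test based on it, is therefore
$$e_n(q;a)=\frac{4\langle q_1,a\rangle^2}{n\operatorname{Var}\widehat U_q}\qquad(0/0=0).\tag{5}$$

Define
$$\mathcal N=\big\{a\in L_0^2:\ \text{on each component }C\text{ of }\Omega,\ \ \mathcal F(af)=\mathrm i\,c_C\,\varphi\ \text{ for a real constant }c_C\big\}.\tag{6}$$
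Let $P$ be the orthogonal projection of $L_0^2$ onto $\mathcal N^\perp$.

**Theorem 1.** *Under (A), $\mathcal N$ is the orthogonal complement of the functions $q_1$ of all pair statistics. It is also the orthogonal complement of those arising from the Gaussian-kernel estimates $\widehat U_1(h)$ and $\widehat U_2(h)$, $1\le h\le2$. Consequently, for every $a\in L_0^2$, every $n\ge2$, and every pair statistic,*
$$e_n(q;a)\le\|Pa\|^2.\tag{7}$$
*The supremum of $\lim_ne_n(q;a)$ over finite linear combinations of these Gaussian-kernel estimates equals $\|Pa\|^2$.*

Appendix A contains the proof. We call $J_{rs}=\langle P\ell_r,P\ell_s\rangle$ the *kernel information matrix*. We call $f$ *lossless* if $\mathcal N=\{0\}$; in that case $J=I$.

*Remarks.* (1) The means of (2) are weighted integrals of $|\varphi|^2$ and $|\varphi|^2(\arg\varphi)'$. They register the modulus of $\varphi$ and the derivative of its phase. They do not register a jump of the phase across a zero, and this is what (6) describes.

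(2) Since (7) holds for each $n$, it covers all deterministic sequences of kernels and bandwidths. By Le Cam's third lemma, a fixed finite collection of pair statistics has the same joint limit law under local alternatives with scores $a$ and $Pa$. Continuous nonlinear functions of the standardized statistics therefore do not recover the missing component.

### 2.2. Direct Plug-In Bandwidth Combination

Return to model (1), and put $n=\sum n_i$. A bar denotes an average over groups with weights $n_i/n$. Let $\mathcal H=L^2([1,2];\mathbb R^2)$, and let $\Psi(x,y)\in\mathcal H$ be the curve
$$h\mapsto K_h(x-y)\big(1,(x+y)/2\big).$$

*Step 1.* Within group $i$, let $s_i$ be the almost surely unique solution $h$ of $h\widehat U_1(h)=K(0)/2$. Put $m_i=\widehat U_2(s_i)/\widehat U_1(s_i)$ and $e_{ij}=(X_{ij}-m_i)/s_i$.

*Step 2.* Compute
$$\widehat T_{ij}=\frac1{n_i-1}\sum_{l\ne j}\Psi(e_{ij},e_{il}),\qquad\widehat T_i=\frac1{n_i}\sum_j\widehat T_{ij},$$
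$$\widehat\Sigma=\frac4n\sum_{i,j}(\widehat T_{ij}-\widehat T_i)\otimes(\widehat T_{ij}-\widehat T_i).$$
Write the average curve as $\overline T=(V_1,V_2)$. Let $\widehat B:\mathbb R^2\to\mathcal H$ have columns $(0,V_1)$ and $(-(hV_1)',-hV_2')$, where the derivatives are in $h$.

*Step 3.* With $\lambda=n^{-1/5}$, put $\widehat R=(\widehat\Sigma+\lambda)^{-1}$ and $\widehat J=\widehat B^*\widehat R\widehat B$. Set
$$(\widehat\alpha_i,\widehat\beta_i)^\top=\widehat J^{-1}\widehat B^*\widehat R(\widehat T_i-\overline T),\qquad\widehat\mu_i=m_i+s_i\widehat\alpha_i,\qquad\widehat\sigma_i=s_ie^{\widehat\beta_i}.$$

*Step 4.* With $y_i=\log\widehat\sigma_i$ and $z_i=\widehat\mu_i/\bar s+(\widehat J_{12}/\widehat J_{11})y_i$, the location and scale test statistics are
$$Q_L=\widehat J_{11}\sum_in_i(z_i-\bar z)^2,\qquad Q_S=\frac{\sum_in_i(y_i-\bar y)^2}{(\widehat J^{-1})_{22}}.$$

The base density in (1) is defined only up to an affine change. In the next theorem we choose the version for which the population form of Step 1 gives $m=0$ and $s=1$.

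**Theorem 2.** *Assume (A). Let $k\ge2$ be fixed and $n_i/n\to p_i>0$. Then $J$ is positive definite, $\widehat J\to J$ in probability, and*
$$\begin{pmatrix}(\widehat\mu_i-\mu_i)/\sigma_i\\ \log(\widehat\sigma_i/\sigma_i)\end{pmatrix}=J^{-1}\frac1{n_i}\sum_j\begin{pmatrix}P\ell_1\\P\ell_2\end{pmatrix}(\epsilon_{ij})+\xi_n+o_P(n^{-1/2}).\tag{8}$$
*Here $\xi_n=O_P(n^{-1/2})$ is common to all groups, and no term depends on the parameters. For fixed $\delta_1,\dots,\delta_k$, put $\Delta^2=\sum p_i\delta_i^2-(\sum p_i\delta_i)^2$.*

*(a) If $\sigma_i=\sigma$ and $\mu_i=\mu+\sigma\delta_i/\sqrt n$, then $Q_L\to_D\chi^2_{k-1}(J_{11}\Delta^2)$.*

*(b) If $\sigma_i=\sigma e^{\delta_i/\sqrt n}$ and the $\mu_i$ are arbitrary, then $Q_S\to_D\chi^2_{k-1}\big(\Delta^2/(J^{-1})_{22}\big)$.*

The proof is in Appendix B. Taking $\delta=0$ justifies central chi-square critical values.

Both tests attain the bound (7). For scale, a statistic insensitive to the nuisance location must have $q_1\perp\ell_1$, so its efficacy is at most $\min_c\|P(\ell_2-c\ell_1)\|^2=1/(J^{-1})_{22}$. The optimal parametric tests with $f$ known have the same limits with $I$ in place of $J$. The Pitman efficiencies relative to those tests are thus
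$$\operatorname{eff}_L(f)=\frac{J_{11}}{I_{11}},\qquad\operatorname{eff}_S(f)=\frac{(I^{-1})_{22}}{(J^{-1})_{22}}.$$
Both are affine invariant, and both equal one when $f$ is lossless.

### 2.3. Sharp Conditions for Full Efficiency

A real zero $t_0$ of $\varphi$ has *order* $j\in\{1,2,\dots\}$ if $\varphi(t_0+u)=\beta u^j+o(|u|^j)$ with $\beta\ne0$.

**Theorem 3.** *Under (A), each of the following conditions implies that $f$ is lossless:*

*(i) $\varphi$ has no real zero;*

*(ii) $\int_1^\infty x^{-2}\log\Pr(X>x)\,dx=-\infty$, where $\log0=-\infty$;*

*(iii) for some integer $r\ge1$, every real zero of $\varphi$ has order at most $r$, and $\Pr(X>x)=O(x^{-2r})$.*

*In (ii) and (iii), $X$ may be replaced by $-X$.*

See Appendix C. Condition (i) covers infinitely divisible laws and Normal scale mixtures. Condition (ii) covers log-concave densities, finite Normal mixtures, and densities on a half-line. For exact power tails there is a complete criterion, proved in Appendix D.

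**Theorem 4.** *Assume (A), and suppose that $(1+|x|)^{1+\nu}f(x)$ is bounded above and away from zero on $\mathbb R$. Put $p=\lfloor\nu/2\rfloor$. Then $f$ is lossless if and only if $\varphi,\varphi',\dots,\varphi^{(p)}$ have no common real zero.*

A nonzero $\mathcal N$ need not by itself affect the location score. The next theorem shows that, as soon as the tail conditions of Theorem 3 are relaxed, almost all of that score can lie in $\mathcal N$.

**Theorem 5.** *(a) Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing. Let $\mathcal C_w$ be the class of densities satisfying (A) and $\Pr(|X|>x)=O(e^{-w(x)})$. Then*
$$\inf_{f\in\mathcal C_w}\operatorname{eff}_L(f)=\begin{cases}1,&\int_1^\infty w(x)x^{-2}dx=\infty,\\0,&\int_1^\infty w(x)x^{-2}dx<\infty.\end{cases}$$
*The value zero is approached by positive, symmetric, unimodal, real analytic densities.*

*(b) Let $\nu>1/2$, and let $r\ge1$ be an integer. Let $\mathcal C_{\nu,r}$ be the class of densities satisfying (A) and $\Pr(|X|>x)=O(x^{-\nu})$ for which every real zero of $\varphi$ has order at most $r$. Then*
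$$\inf_{f\in\mathcal C_{\nu,r}}\operatorname{eff}_L(f)=\begin{cases}1,&\nu\ge2r,\\0,&\nu<2r.\end{cases}$$
*The value zero is approached by symmetric densities whose characteristic functions have just two real zeros.*

The constructions are in Appendix E.

One might try to repair the loss with other weights or higher powers of $f$. Call a symmetric kernel $q(x_1,\dots,x_m)$ with finite variance *shift-polynomial* if $c\mapsto q(x_1+c,\dots,x_m+c)$ is always a polynomial. The usual U-statistic kernel estimates of $\int\gamma f^m$, with $\gamma$ a polynomial, have this form when their variance is finite. Let $q_1$ be the centered conditional mean given one argument, and define efficacy by (5) with $m^2$ in place of 4.

**Proposition 6.** *(a) If (A) holds and $\Omega$ is dense, the functions $q_1$ of shift-polynomial kernels with at most three arguments span a dense subspace of $L_0^2$.*

*(b) Let $w$ be as in Theorem 5, with $\int_1^\infty w(x)x^{-2}dx<\infty$. For every $m\ge2$ and $\eta>0$, there is a symmetric unimodal $f\in\mathcal C_w$ at which every shift-polynomial kernel with $m$ arguments has location efficacy below $\eta I_{11}$, for all $n\ge m$.*

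Thus triples remove the obstruction caused by isolated zeros, but no fixed number of arguments works for all densities. The proof is in Appendix F.

## 3. Efficiency Study

### 3.1. A Single Vanishing Bandwidth

Center $f$ so that $U_2=0$. Let $h\to0$ deterministically with $nh\to\infty$, which includes the rates $n^{-1/5}$ and $n^{-2/5}$ compared in [4]. By the variance formula in [4, Theorem 1], the location efficacy of $\widehat U_2(h)$ tends to
$$\frac{U_1^2}{4\int x^2f^3}=\frac{\langle xf,\ell_1\rangle^2}{\|xf\|^2}.$$
This equals $I_{11}$ exactly when $f'$ is proportional to $xf^2$, that is, when $f$ is Cauchy. This helps to explain the Cauchy simulations in [3].

At the Normal density, the efficiency of every such bandwidth is $3\sqrt3/8\approx0.65$. The tests of Section 2.2 have efficiency one at the Normal, Cauchy, and Normal mixture densities studied in [4]. The remaining example there, the Generalized Pareto density, has a jump and falls outside (A).

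### 3.2. Mixtures of Two Student Densities

Let $f_0\propto(1+x^2)^{-(1+\nu)/2}$ with $\nu>1/2$, and put
$$f(x)=\tfrac12f_0(x-b)+\tfrac12f_0(x+b),\qquad b>0.$$
Then $\varphi(t)=\mathcal Ff_0(t)\cos bt$ has infinitely many zeros, all simple. By Theorem 4, $f$ is lossless if and only if $\nu\ge2$.

For the Cauchy mixture, $\nu=1$, the location test loses information for every $b>0$. Indeed, with $\rho^2=1+b^2$,
$$\ell_1(x)=\frac{2(x-b)}{1+(x-b)^2}+\frac{2(x+b)}{1+(x+b)^2}-\frac{2x}{\rho^2+x^2}.$$
For a zero $t_0>0$, Appendix D gives $a\in\mathcal N$ with $\mathcal F(af)=\mathrm i\operatorname{sgn}(t)\varphi(t)1_{\{|t|>t_0\}}$. By Parseval's identity,
$$\langle a,\ell_1\rangle=2\int_{t_0}^\infty e^{-t}\cos bt\,\big(2e^{-t}\cos bt-e^{-\rho t}\big)\,dt.$$
Since $\rho>1$, this is positive for all large zeros $t_0$. Hence $\operatorname{eff}_L(f)<1$.

The scale test loses nothing at any of these mixtures. The space $\mathcal N$ is invariant under reflection. For an even member $a$, the transform $\mathcal F(af)$ is real, so by (6) it vanishes on the dense set $\Omega$. Thus $\mathcal N$ contains only odd functions, and $\operatorname{eff}_S(f)=1$.

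## 4. Discussion

Accurate estimation of $U_1$ and $U_2$ and powerful comparison of populations are different goals. The vanishing bandwidths of Section 3.1 all have the same first-order location efficacy, whereas a combination of nonvanishing bandwidths attains the best possible value. The interval $[1,2]$ is inessential: the proofs work for any nondegenerate compact interval in $(0,\infty)$.

The results have three limitations. First, Theorem 2 is pointwise in $f$, and we have not studied finite-sample performance. An unequally weighted mixture of the two Cauchy components in Section 3.2 is lossless by Theorem 3(i), however close the weights are, so slow convergence should be expected near such exceptional densities. Second, (7) is not a bound on arbitrary measurable functions of the exact curves (2), or on arbitrary data-dependent kernels, since these can encode the sample itself. Third, the zero-efficiency examples concern location; we do not claim that the same thresholds are sharp for scale.

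## 5. Conclusion

Under (A), the information available to pair statistics is the squared length of the score after its component in the explicit space (6) is removed. One procedure, based on the Gaussian kernel and estimating neither $f$ nor $f'$, attains this information for location and scale. It matches the optimal parametric tests under any of the conditions of Theorem 3. For location, neither tail threshold can be relaxed, in the sense of Theorem 5.

## Appendices

## A. Proof for Theorem 1

Fix $a\in L_0^2$, and put $g=af\in L^1(\mathbb R)$ and $G=\mathcal Fg$. Define
$$\rho(u)=\int g(y+u)f(y)\,dy,\qquad\kappa(u)=\int g(y+u)\,yf(y)\,dy.$$
By (3), both integrals converge absolutely and are bounded in $u$. The functions
$$r_0(u)=\rho(u)+\rho(-u),\qquad r_1(u)=\kappa(u)+\kappa(-u)+\tfrac u2\{\rho(u)-\rho(-u)\}$$
are even and grow at most linearly. For $q$ as in (4), $q(x,y)g(x)f(y)$ is integrable by the Cauchy–Schwarz inequality. Integrating first along the lines $x-y=u$ gives
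$$2\langle q_1,a\rangle=\int\{L(u)r_0(u)+M(u)r_1(u)\}\,du.\tag{A.1}$$

Suppose that $a$ is orthogonal to the functions $q_1$ of the Gaussian estimates. For $j=0,1$, the function $z\mapsto\int_0^\infty r_j(u)e^{-zu^2}du$ is analytic on $\operatorname{Re}z>0$ and vanishes on an interval. Uniqueness of Laplace transforms gives $r_0=r_1=0$ almost everywhere. By (A.1), these identities in turn make $a$ orthogonal to every $q_1$. It remains to show that they are equivalent to $a\in\mathcal N$.

By (3), $\varphi$ is locally absolutely continuous with $\varphi'\in L^2$. We have $\mathcal F\rho=G\bar\varphi$ and $\mathcal F\kappa=\mathrm iG\bar\varphi'$. Put
$$H=\operatorname{Im}(G\bar\varphi),\qquad\xi=2\operatorname{Im}(G\bar\varphi')\in L^2.$$
Then, as tempered distributions,
$$\mathcal Fr_0=2\operatorname{Re}(G\bar\varphi),\qquad\mathcal Fr_1=H'-\xi.\tag{A.2}$$

Thus $r_0=0$ if and only if $G=\mathrm ic\varphi$ on $\Omega$ for a real continuous function $c$. In that case,
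$$H=c|\varphi|^2,\qquad\xi=c\,(|\varphi|^2)'\qquad\text{on }\Omega.$$
If also $r_1=0$, then $H$ is locally absolutely continuous with $H'=\xi$. Hence $c=H/|\varphi|^2$ is locally absolutely continuous on $\Omega$ with $c'=0$, so $a\in\mathcal N$.

Conversely, let $a\in\mathcal N$. Then $r_0=0$, and $H'=\xi$ on each component of $\Omega$. Off $\Omega$, the continuous function $H$ vanishes. So does $\xi$ almost everywhere, because $\varphi'=0$ almost everywhere on $\{\varphi=0\}$. Summing over components gives $H(t)-H(0)=\int_0^t\xi$ for every $t$, and therefore $r_1=0$.

Both linear spans consequently have closure $\mathcal N^\perp$. Finally, for $q_1\neq0$, $e_n(q;a)$ increases to $\langle q_1,Pa\rangle^2/\|q_1\|^2$. The Cauchy–Schwarz inequality gives (7), and density gives its sharpness. ∎

## B. Proof for Theorem 2

The residuals do not depend on the parameters, and $(m_i,s_i)$ is equivariant. To prove (8), we may therefore take $\mu_i=0$ and $\sigma_i=1$.

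*Domination.* Put $D_1=\partial_x+\partial_y$ and $D_2=x\partial_x+y\partial_y$. Direct differentiation shows that column $r$ of $\widehat B$ is obtained from $D_r\Psi$ exactly as $\overline T$ is obtained from $\Psi$.

For $\theta=(\alpha,\beta)$, let a subscript $\theta$ denote evaluation at $(e^{-\beta}(x-\alpha),e^{-\beta}(y-\alpha))$. Consider $\Psi_\theta$, $(D_r\Psi)_\theta$, and their first two $\theta$-derivatives. Each is a Gaussian function of $x-y$ times a polynomial in $(x-y,x+y)$ of degree at most one in $x+y$. Uniformly in $|\theta|\le1$ and $h\in[1/2,2]$, they are thus bounded by
$$W(x,y)=C(1+|x|)e^{-c(x-y)^2}.$$
Use $1+|x|\le(1+|y|)(1+|x-y|)$, (3), and Young's convolution inequality. For every $c>0$, this gives
$$EW(X,Y)^2<\infty,\qquad\sup_xEW(x,Y)<\infty.\tag{B.1}$$

Define $T=E\Psi(X,Y)$, $\psi(x)=2\{E\Psi(x,Y)-T\}$, and $\Sigma=E\,\psi(X)\otimes\psi(X)$. Let $B$ have columns $b_r=ED_r\Psi(X,Y)$. By (B.1), $\psi$ is bounded.

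*The pilot.* The statistic $h\widehat U_1(h)$ increases in $h$ and has variance $O(n^{-1})$ uniformly in $h$. At $h=1$, its mean is $K(0)/2$ and has positive derivative. Chebyshev's inequality at $h=1\pm Cn^{-1/2}$ gives $s_i=1+O_P(n^{-1/2})$. Since $E\widehat U_2(1)=0$, the mean value theorem and (B.1) then give $m_i=O_P(n^{-1/2})$. Hence $\theta_i=(m_i,\log s_i)^\top=O_P(n^{-1/2})$.

*Expansions.* Taylor's formula in $\theta$, Hoeffding's decomposition in $\mathcal H$, and (B.1) give
$$\widehat T_i-T=\frac1{n_i}\sum_j\psi(\epsilon_{ij})-B\theta_i+O_P(n^{-1}),\qquad\widehat B-B=O_P(n^{-1/2}).\tag{B.2}$$

Replacing residuals by errors in $\widehat T_{ij}$ produces an average squared error $O_P(|\theta_i|^2)$. After this replacement, $\widehat T_{ij}$ is, given $\epsilon_{ij}$, an average of $n_i-1$ independent terms with mean $T+\psi(\epsilon_{ij})/2$. By (B.1),
$$\frac1n\sum_{i,j}\big\|2(\widehat T_{ij}-\widehat T_i)-\psi(\epsilon_{ij})\big\|_{\mathcal H}^2=O_P(n^{-1}).$$
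Since $\psi$ is bounded, it follows that $\|\widehat\Sigma-\Sigma\|=O_P(n^{-1/2})$. With $R=(\Sigma+\lambda)^{-1}$, the resolvent identity yields
$$\|\widehat R\widehat B-RB\|=O_P(\lambda^{-2}n^{-1/2})=o_P(1).\tag{B.3}$$

*The limit.* Define $S:\mathcal H\to L_0^2$ by $(Sv)(x)=\langle v,\psi(x)\rangle_{\mathcal H}$. Then $\Sigma=S^*S$. The curve $S^*a=E\psi(X)a(X)$ is continuous in $h$, so Theorem 1 gives $\ker S^*=\mathcal N$. Symmetry of $\Psi$ and integration by parts in $x$, justified by (B.1), give
$$b_r=2E\,\Psi(X,Y)\ell_r(X)=S^*\ell_r.$$
By the spectral theorem,
$$SRb_r=SS^*(SS^*+\lambda)^{-1}\ell_r\longrightarrow P\ell_r\quad\text{in }L_0^2.\tag{B.4}$$
Thus $B^*RB\to J$, and (B.2) and (B.3) give $\widehat J\to J$ in probability.

If $P(c_1\ell_1+c_2\ell_2)=0$, then $c_1b_1+c_2b_2=0$. The first coordinate forces $c_2=0$, because $hE\widehat U_1(h)$ has positive derivative. The second then forces $c_1=0$. Hence $J$ is positive definite.

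Let $Z_i=n_i^{-1}\sum_j(P\ell_1,P\ell_2)^\top(\epsilon_{ij})$. The coordinates of $B^*R\psi$ are the functions $SRb_r$. By (B.2)–(B.4) and $\|R\|\le n^{1/5}$,
$$\widehat B^*\widehat R(\widehat T_i-T)=Z_i-J\theta_i+o_P(n^{-1/2}).$$
Subtract the average over groups and substitute in Step 3 to obtain
$$(\widehat\mu_i,\log\widehat\sigma_i)^\top=J^{-1}Z_i+(\bar\theta-J^{-1}\bar Z)+o_P(n^{-1/2}).$$
This is (8).

*The tests.* We have $(1,J_{12}/J_{11})J^{-1}=(1/J_{11},0)$. In case (a), (8) therefore gives
$$z_i-\bar z=(\delta_i-\bar\delta)/\sqrt n+(Z_i-\bar Z)_1/J_{11}+o_P(n^{-1/2}).$$
In case (b), it gives
$$y_i-\bar y=(\delta_i-\bar\delta)/\sqrt n+\{J^{-1}(Z_i-\bar Z)\}_2+o_P(n^{-1/2}).$$
The vectors $\sqrt{n_i}Z_i$ are independent and asymptotically $N(0,J)$, which proves both limits. ∎

## C. Proof for Theorem 3

Let $a\in\mathcal N$, $g=af$, and $G=\mathcal Fg$. Since $G(0)=0$ and $\varphi(0)=1$, $G$ vanishes on the component of $\Omega$ containing zero. This proves (i). For the other cases, note that
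$$\int_x^\infty|g|\le\Big(\int_x^\infty a^2f\Big)^{1/2}\Pr(X>x)^{1/2}.\tag{C.1}$$

(ii) We use Levinson's theorem in the following form [19, Chapter VII.A]. If $g\in L^1$, $\int_1^\infty x^{-2}\log\big(\int_x^\infty|g|\big)dx=-\infty$, and $\mathcal Fg$ vanishes on a nondegenerate interval, then $g=0$. By (C.1), it applies here.

(iii) The zeros of $\varphi$ are isolated, and $G(-t)=\overline{G(t)}$. If $G\not\equiv0$, there is a first component of $\Omega$ to the right of the origin whose constant $c$ is nonzero. Its left endpoint $t_0$ has some order $j\le r$, and
$$G(t_0+u)=\mathrm ic\beta u^j1_{\{u>0\}}+o(|u|^j).$$
Since $G$ is bounded, $|G(t_0+u)|\le C|u|^j$ for all $u$.

Take a nonzero, nonnegative $\zeta\in C_c^\infty(1,2)$, and write $\zeta=\mathcal F\vartheta$ with $\vartheta$ a Schwartz function. By dominated convergence, as $A\to\infty$,
$$A^j\int g(x)e^{\mathrm it_0x}\zeta(x/A)\,dx=A^j\int G(t_0+u/A)\vartheta(u)\,du\longrightarrow\mathrm ic\beta\int_0^\infty u^j\vartheta(u)\,du.$$
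Inserting a factor $e^{-\eta u}$ and letting $\eta\downarrow0$ shows that
$$\int_0^\infty u^j\vartheta(u)\,du=\frac{j!}{2\pi}\int\zeta(x)(\mathrm ix)^{-j-1}dx\ne0.$$
But (C.1) gives $\int_A^\infty|g|=o(A^{-r})$, so the limit must be zero. This is a contradiction.

Reflection gives the statements for the left tail. ∎

## D. Proof for Theorem 4

Condition (A) forces $\nu>1/2$. Since $p<\nu$, $\varphi$ is $p$ times continuously differentiable. If there is no common zero, Theorem 3 applies: use (i) when $p=0$, and (iii) with $r=p$ otherwise.

Suppose that $t_0$ is a common zero. By symmetry we may take $t_0>0$. Choose $s$ with
$$(1+\nu)/2<s<\min(p+3/2,\ \nu+1/2).$$
Then $\varphi$ belongs to the Sobolev space $H^s(\mathbb R)$, and $p+1/2<s<p+3/2$. For such $s$, an $H^s$ function whose derivatives of orders $0,\dots,p$ vanish at a point remains in $H^s$ when it is set to zero on one side of that point [20, Chapter 1, Theorems 11.4 and 11.5]. Hence
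$$G(t)=\mathrm i\operatorname{sgn}(t)\varphi(t)1_{\{|t|>t_0\}}$$
belongs to $H^s$. If it vanishes identically, replace it by a nonzero real even $C_c^\infty$ function supported in $\{|t|>t_0\}$.

In either case $g=\mathcal F^{-1}G$ is real and nonzero, and
$$\int g^2/f\le C\int(1+|x|)^{2s}g^2<\infty.$$
It follows that $g\in L^1$ and $\int g=G(0)=0$. Thus $g/f$ is a nonzero member of $\mathcal N$. ∎

## E. Proof for Theorem 5

The cases with value one follow from Theorem 3. For the others we use
$$J_{11}\le\|\ell_1-a\|^2\qquad\text{for every }a\in\mathcal N.\tag{E.1}$$

### E.1. Part (a)

*A band-limited envelope.* We begin with a classical infinite product; see Ingham [21]. Replacing $w(x)$ by $w(x)+\sqrt x$, we may assume that $w(x)\ge\sqrt x$. Put $x_j=\inf\{x\ge1:w(x)\ge j\}$. Then
$$\sum_{j\ge1}\frac1{x_j}=\int_1^\infty\frac{\#\{j:x_j<x\}}{x^2}\,dx\le\int_1^\infty\frac{w(x)}{x^2}\,dx<\infty.$$
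Let $\tau=e\sum_j1/x_j$, and define
$$v(x)=c\prod_{j\ge1}\frac{\sin(ex/x_j)}{ex/x_j}.$$
This function is even and entire, and its spectrum (the support of its Fourier transform) lies in $[-\tau,\tau]$. For $x\ge1$, each factor with $j\le w(x)$ has modulus at most $1/e$. Hence $|v(x)|\le ce^{1-w(x)}$, and $v$ is a Schwartz function. Choose $c>0$ so that $\int x^2v^2=1$.

*The density.* Fix $\omega\ge5\tau$. For an integer $D\ge1$, take the Fejér kernel
$$\Lambda(x)=\sum_{|j|<D}\lambda_je^{\mathrm ij\omega x}\ge0,\qquad\lambda_j=1-|j|/D.$$
Every Schwartz function $u$ with spectrum in $[-4\tau,4\tau]$ satisfies
$$\int u\Lambda=\int u,\qquad\int u\Lambda^2=\Big(\sum\lambda_j^2\Big)\int u.\tag{E.2}$$
Put $b(x)=xv(x)^2$, and define
$$f(x)=\int_x^\infty b\Lambda,\qquad R(x)=-\int_x^\infty b'\Lambda.$$
Both integrands are Schwartz functions with integral zero. Thus $f$ and $R$ are Schwartz functions, with $f$ even and $R$ odd.

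The function $f$ is positive, analytic, and decreasing on $(0,\infty)$. By (E.2), $\int f=\int xb\Lambda=1$. Also,
$$\Pr(|X|>x)\le2\int_x^\infty y^2v^2\Lambda=O(e^{-w(x)}).$$
Taylor's formula and positivity give $f'(x)^2\le2f(x)\sup_{y\ge x}|f''(y)|$ for $x\ge0$. Therefore (A) holds, and $f\in\mathcal C_w$.

*The kernel information is bounded.* For $x>0$, the Cauchy–Schwarz inequality gives $R(x)^2\le f(x)\int_x^\infty(b'^2/b)\Lambda$. Since $yb'^2/b=(v+2yv')^2$ almost everywhere, Fubini's theorem and (E.2) give
$$\int\frac{R^2}f\le\int(v+2yv')^2\Lambda=\int(v+2yv')^2=:C_v.\tag{E.3}$$
The constant $C_v$ does not depend on $D$. In particular, $a=\ell_1-R/f\in L_0^2$.

The bands $|t-j\omega|\le2\tau$, $|j|<D$, are disjoint, and $\varphi$ and $\mathcal FR$ vanish outside them. On band $j$, transforming $f'=-b\Lambda$ and $R'=b'\Lambda$ gives
$$\mathrm it\varphi(t)=\lambda_j\mathcal Fb(t-j\omega),\qquad t\,\mathcal FR(t)=(t-j\omega)\lambda_j\mathcal Fb(t-j\omega).$$
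Hence, on that band,
$$\mathcal F(af)=\mathrm it\varphi-\mathcal FR=\mathrm ij\omega\varphi.\tag{E.4}$$
So $a\in\mathcal N$, and (E.1) and (E.3) give $J_{11}\le C_v$.

*The Fisher information is unbounded.* By (E.2),
$$f\le f(0)=\int_0^\infty yv^2\Lambda\le\tfrac14\int(1+y^2)v^2.$$
Therefore
$$I_{11}\ge\frac{\int b^2\Lambda^2}{f(0)}\ge\frac{4\int b^2}{\int(1+y^2)v^2}\sum\lambda_j^2\longrightarrow\infty\qquad(D\to\infty).$$
Thus $\operatorname{eff}_L(f)\to0$.

### E.2. Part (b)

Let $1/2<\nu<2r$. Take the density $f_0\propto(1+x^2)^{-(1+\nu)/2}$. By its Bessel representation, $\varphi_0=\mathcal Ff_0$ is positive and smooth away from zero, and it decays exponentially together with each derivative. Choose $f_1=ce^{-x^2}\le f_0$ with $c>0$, and put $\varphi_\pm(t)=\mathcal Ff_1(t\mp\omega)>0$.

Let $\varsigma=(-1)^r$. Fix a smooth real function $\chi$ that equals 1 on $(-\infty,-1]$, equals $\varsigma$ on $[1,\infty)$, and vanishes only at zero, with order $r$. For large $\omega$, write $\chi_\omega(t)=\chi(|t|-\omega/2)$ and define
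$$\Phi=\chi_\omega\{\varphi_0+\tfrac14(\varphi_++\varphi_-)\},\qquad\Gamma=\mathrm i\omega\operatorname{sgn}(t)1_{\{|t|>\omega/2\}}\Phi.$$
Consider the remainders
$$E_1=\Phi-\varphi_0-\tfrac\varsigma4(\varphi_++\varphi_-)=(\chi_\omega-1)\varphi_0+\tfrac14(\chi_\omega-\varsigma)(\varphi_++\varphi_-)$$
and $E_2=\Gamma-\tfrac{\mathrm i\omega\varsigma}4(\varphi_+-\varphi_-)$. The function $E_2$ is odd, and
$$E_2=\begin{cases}-\tfrac{\mathrm i\omega\varsigma}4(\varphi_+-\varphi_-),&|t|<\omega/2,\\[2pt]\mathrm i\omega\{\chi_\omega\varphi_0+\tfrac14(\chi_\omega-\varsigma)\varphi_++\tfrac14(\chi_\omega+\varsigma)\varphi_-\},&t>\omega/2.\end{cases}$$

In every nonzero term of $E_1$ and $E_2$, the function $\varphi_0$ or $\mathcal Ff_1$ is evaluated at distance at least $\omega/2-1$ from zero. Consequently $E_1\to0$ in the Schwartz space as $\omega\to\infty$, and so does $u_1=\mathcal F^{-1}E_1$.

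The function $E_2$ is $C^{r-1}$, and it is smooth except at $\pm\omega/2$. Its $L^1$ norm and the total variation of its $r$th derivative tend to zero. Integrating by parts shows that $u_2=\mathcal F^{-1}E_2$ satisfies
$$|u_2(x)|\le o(1)(1+|x|)^{-r-1}\quad\text{uniformly in }x.\tag{E.5}$$

The inverse transforms of $\Phi$ and $\Gamma$ are the real functions
$$F=f_0+\tfrac\varsigma2f_1\cos\omega x+u_1,\qquad g=\tfrac{\varsigma\omega}2f_1\sin\omega x+u_2.$$
For large $\omega$ we have $f_0/4\le F\le2f_0$, and $\Phi(0)\to1$. Since $F-f_0$ is a Schwartz function, the symmetric density $f=F/\Phi(0)$ satisfies (A). Its characteristic function vanishes only at $\pm\omega/2$, with order $r$. Hence $f\in\mathcal C_{\nu,r}$.

Because $\nu<2r$, (E.5) gives $\int u_2^2/f_0\to0$. Thus $a=g/F$ belongs to $L_0^2$, and the definition of $\Gamma$ shows that $a\in\mathcal N$. The terms of order $\omega$ cancel in
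$$(\ell_1-a)F=-F'-g=-f_0'-\tfrac\varsigma2f_1'\cos\omega x-u_1'-u_2.$$
By (E.1), $J_{11}=O(1)$. On the other hand, $F$ is uniformly bounded, so $I_{11}\ge c'\int F'^2\ge c''\omega^2$ for large $\omega$. Hence $\operatorname{eff}_L(f)=O(\omega^{-2})$. ∎

## F. Proof for Proposition 6

(a) We use the standard recursion for triple correlations; compare [17]. Suppose that $a$ is orthogonal to all the functions $q_1$ in question, and put $G=\mathcal F(af)$. By Theorem 1, $a\in\mathcal N$, so $G=0$ on some interval $(-\delta,\delta)\subset\Omega$.

The real and imaginary parts of the symmetrization of $e^{\mathrm i(sx+ty-(s+t)z)}$ are bounded and shift invariant. Orthogonality to them gives
$$\{G(s)\varphi(t)+\varphi(s)G(t)\}\overline{\varphi(s+t)}+\varphi(s)\varphi(t)\overline{G(s+t)}=0.$$
Thus, if $t\in\Omega$ and $G(t)=0$, then $G$ vanishes on $(t-\delta,t+\delta)$. Since $\Omega$ is dense, iteration gives $G\equiv0$.

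(b) Take $f$ and $a$ from Appendix E.1, with $\omega=(2m+1)\tau$. Consider the Schwartz function
$$\Xi(x_1,\dots,x_m)=\Big(\sum_la(x_l)\Big)\prod_lf(x_l).$$
Its Fourier transform vanishes unless each $t_l$ lies in some band $j_l$. In that case, by (E.4), it equals $\mathrm i\omega\big(\sum j_l\big)\prod\varphi(t_l)$. If $|\sum t_l|<\tau$, then $\omega|\sum j_l|<(2m+1)\tau$, so $\sum j_l=0$.

Hence, for each $x$, the Schwartz function $c\mapsto\Xi(x_1+c,\dots,x_m+c)$ has no spectrum in $(-\tau,\tau)$, and all its moments vanish. For a shift-polynomial $q$, the product $q\Xi$ is integrable by the Cauchy–Schwarz inequality. Fubini's theorem gives
$$m\langle q_1,a\rangle=\int q\,\Xi=0.$$
Since $n\operatorname{Var}\widehat U_q\ge m^2\|q_1\|^2$, the location efficacy is at most $\|\ell_1-a\|^2\le C_v$. Choose $D$ so large that $C_v<\eta I_{11}$. ∎

## References

[1] I. A. Ahmad, "Nonparametric estimation of the location and scale parameters based on density estimation," *Annals of the Institute of Statistical Mathematics*, vol. 34, pp. 39–53, 1982.

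[2] I. A. Ahmad and M. Amezziane, "Estimation of location and scale parameters based on kernel functional estimators," in *Nonparametric Statistics and Mixture Models*, pp. 1–14, World Scientific, 2011.

[3] S. Chen, *Nonparametric ANOVA Using Kernel Methods*, Ph.D. dissertation, Oklahoma State University, 2013.

[4] S. Chen, "Optimal bandwidth selection for kernel density functionals estimation," *Journal of Probability and Statistics*, vol. 2015, Article ID 242683, 2015.

[5] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, pp. 381–393, 1988.

[6] E. Giné and R. Nickl, "A simple adaptive estimator of the integrated square of a density," *Bernoulli*, vol. 14, pp. 47–61, 2008.

[7] J. E. Chacón and C. Tenreiro, "Exact and asymptotically optimal bandwidths for kernel estimation of density functionals," *Methodology and Computing in Applied Probability*, vol. 14, pp. 523–548, 2012.

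[8] C. Stein, "Efficient nonparametric testing and estimation," in *Proceedings of the Third Berkeley Symposium*, vol. 1, pp. 187–195, 1956.

[9] R. Beran, "Asymptotically efficient adaptive rank estimates in location models," *The Annals of Statistics*, vol. 2, pp. 63–74, 1974.

[10] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *The Annals of Statistics*, vol. 3, pp. 267–284, 1975.

[11] B. U. Park, "Efficient estimation in the two-sample semiparametric location-scale model," *Probability Theory and Related Fields*, vol. 86, pp. 21–39, 1990.

[12] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures," *Journal of the Royal Statistical Society B*, vol. 43, pp. 20–27, 1981.

[13] M. Carrasco and J.-P. Florens, "Generalization of GMM to a continuum of moment conditions," *Econometric Theory*, vol. 16, pp. 797–834, 2000.

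[14] M. Carrasco and J.-P. Florens, "On the asymptotic efficiency of GMM," *Econometric Theory*, vol. 30, pp. 372–406, 2014.

[15] Y. Kotlyarova and V. Zinde-Walsh, "Non- and semi-parametric estimation in models with unknown smoothness," *Economics Letters*, vol. 93, pp. 379–386, 2006.

[16] K. Evdokimov and H. White, "Some extensions of a lemma of Kotlarski," *Econometric Theory*, vol. 28, pp. 925–932, 2012.

[17] P. Jaming and M. N. Kolountzakis, "Reconstruction of functions from their triple correlations," *New York Journal of Mathematics*, vol. 9, pp. 149–164, 2003.

[18] A. J. Lee, *U-Statistics: Theory and Practice*, Marcel Dekker, 1990.

[19] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[20] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, vol. I, Springer, 1972.

[21] A. E. Ingham, "A note on Fourier transforms," *Journal of the London Mathematical Society*, vol. 9, pp. 29–32, 1934.
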